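\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title[Sharp boundedness and near-optimality of ADHDP]{Sharp boundedness and closed-loop near-optimality of heuristic dynamic programming with deep networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies Action-Dependent Heuristic Dynamic Programming (ADHDP) when all layers of both networks learn online. We show that the theorem of Sokolov, Kozma, Werbos and Werbos, according to which the weight errors are uniformly ultimately bounded (UUB), fails as stated. With a leakage term, their algorithm is UUB at every depth once the leakage coefficient of the critic exceeds $\alpha(1-\alpha)N$, where $\alpha$ is the discount factor and $N$ is the width of the last hidden layer. This threshold is exact. We then train the critic with a quantile loss and add random probing of the control. The resulting design is UUB for every positive leakage, and it has explicit ultimate bounds on the mean errors of the critic and of the control. For every continuous deterministic plant on a compact set, these errors can be made arbitrarily small, from any initial state and weights. No model, stabilizing initial controller, replay memory, ergodicity or persistently exciting features are required.
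\end{abstract}

\maketitle

\section{Introduction}

Adaptive dynamic programming (ADP) seeks optimal feedback for a nonlinear plant by learning from the running process. ADHDP is one of its basic model-free designs (White \& Sofge, 1992; Prokhorov \& Wunsch, 1997). A critic network estimates the cost-to-go from the state and the control, and an action network uses this estimate to improve the control. The online form of the design is due to (Si \& Wang, 2001).

A first requirement on such a controller is that its weights remain bounded. This was studied in (Liu, Sun, Si, Guo \& Mei, 2012) with only the output layers adapted. The main theorem of (Sokolov, Kozma, Werbos \& Werbos, 2015) treats networks with one hidden layer and all weights adapted. It states that the weight errors are UUB whenever the learning rates obey two inequalities. Similar Lyapunov functions were later applied to event-driven learning (Zhao, Si \& Sun, 2020), prosthesis control (Wu, Yao, Si \& Huang, 2021) and flight control (Li \& van Kampen, 2025). However, the proof in (Sokolov et al., 2015) assumes upper bounds on the weights whose boundedness is to be shown. That paper also leaves the accuracy of the critic open.

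Results on the accuracy of neural temporal-difference learning rest on other hypotheses. They use projection and stationary sampling (Cai, Yang, Lee \& Wang, 2019), a compact weight set and ergodic data (Gallici et al., 2025), or averaged dynamics under a fixed sampling distribution (Brandfonbrener \& Bruna, 2020; Settai, Kozuno \& Ito, 2026). Near-optimal control without such conditions is known for algorithms that store their samples (Zhao \& Zhu, 2015; Dann, Mansour, Mohri, Sekhari \& Sridharan, 2022). Closest to our approach is convex Q-learning (Mehta \& Meyn, 2020), which builds on the linear program of (Manne, 1960). For linear critics, (Lu, Mehta, Meyn \& Neu, 2022) prove that its constraint set is bounded under a covariance rank condition. They leave open performance bounds and the case of an input that depends on the learned weights.

In the present work we replace the theorem of (Sokolov et al., 2015) by two results. Theorem~\ref{T1} shows that the original algorithm can diverge under all the stated hypotheses, and it finds exactly how much leakage restores the UUB property. It covers any depth, and its conditions can be checked before the run. Theorem~\ref{T2}, our main result, concerns a modified design which still takes one gradient step per observation. Besides the UUB property, it bounds the distance of the critic from the \emph{optimal} cost-to-go and the suboptimality of the control, along the single trajectory that the learning controller generates. Corollary~\ref{C1} makes both errors arbitrarily small and gives practical stability of the plant in the mean. We know of no earlier guarantee of this kind for an online neural design without a coverage or mixing condition.

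Section 2 sets up the control problem and the networks, and Section 3 gives the learning rules. Section 4 contains the lemmas and then the main results. Two examples and a discussion close the paper.

\section{Theoretical foundations}

\subsection{Plant and cost}

The plant is
\begin{equation}
x(t+1)=f(x(t),u(t)),\qquad x(t)\in X\subset\mathbb R^m,\quad u(t)\in U\subset\mathbb R^n .
\end{equation}
We write $y(t)=(x(t),u(t))$, and $r(t)=r(y(t))$ for the one-step cost. The discount factor is $0<\alpha\le1$. Vectors and weight matrices carry the Euclidean (Frobenius) norm, and derivatives of maps carry the operator norm. We put $e^\pm=\max(\pm e,0)$.

\begin{assumption}\label{A1}
There are constants $\bar y,\bar r>0$ with $\|y(t)\|\le\bar y$ and $|r(t)|\le\bar r$ on all runs considered.
\end{assumption}

Both bounds are also used in (Sokolov et al., 2015). We assume nothing about the weights. Statements on optimality use the following stronger hypothesis.

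\begin{assumption}\label{A2}
The sets $X,U$ are compact, $f:X\times U\to X$ and $r:X\times U\to[0,\bar r]$ are continuous, and $\alpha<1$.
\end{assumption}

Under Assumption~\ref{A2}, the cost actually incurred after time $t$ is
\[
J(t)=\sum_{j\ge1}\alpha^{j-1}r(t+j)\le\bar J:=\frac{\bar r}{1-\alpha}.
\]
By the contraction principle, the Bellman equation $V^*(x)=\min_u[r(x,u)+\alpha V^*(f(x,u))]$ has a unique continuous solution. The optimal critic and the advantage are
\[
J^*(x,u)=V^*(f(x,u)),\qquad A(x,u)=r(x,u)+\alpha J^*(x,u)-V^*(x).
\]
Both take values in $[0,\bar J]$, and $A(x,\cdot)$ vanishes exactly at the optimal controls. Write $J^*(t)=J^*(y(t))$ and $A(t)=A(y(t))$. On every run, whatever controls are applied,
\begin{equation}\label{ident}
A(t)=\alpha J^*(t)+r(t)-J^*(t-1),\qquad J(t)-J^*(t)=\sum_{j\ge1}\alpha^{j-1}A(t+j).
\end{equation}

\subsection{Action and critic networks}

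Each network is a perceptron with $d\ge2$ weight matrices $w=(w^{(1)},\dots,w^{(d)})$. It maps an input $h^{(0)}$ to
\[
F(h^{(0)};w)=w^{(d)}h^{(d-1)},\qquad h^{(k)}=\phi(w^{(k)}h^{(k-1)}),\qquad \phi(s)=\frac{1-e^{-s}}{1+e^{-s}} .
\]
Hidden layer $k$ has $N_k$ nodes. Hence $\|h^{(k)}\|\le b_k$, where $b_0=\bar y$ and $b_k=\sqrt{N_k}$. Since $0<\phi'\le1/2$, backpropagation gives, for any vector $c$,
\begin{equation}\label{back}
\|\nabla_{w^{(k)}}\,c^TF\|\le\|c\|\,b_{k-1}\prod_{j>k}\frac{\|w^{(j)}\|}{2},\qquad
\|\nabla_{h^{(0)}}\,c^TF\|\le\|c\|\prod_{j}\|w^{(j)}\| .
\end{equation}

The action network $F_a$ has input $x$. The critic $F_c$ has input $y$ and scalar output $\hat J(t)=F_c(y(t);w_c(t))$, and $N$ denotes the width of its last hidden layer. The two networks may differ in depth and width. We omit the subscripts $a,c$ when a statement applies to both. The prediction error is
\begin{equation}\label{ec}
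e_c(t)=\alpha\hat J(t)+r(t)-\hat J(t-1).
\end{equation}

\section{Gradient learning algorithms}

We consider two designs, called \emph{classical} and \emph{quantile}. In both, all layers of each network are updated once per time step by
\begin{equation}\label{upd}
w(t+1)=w(t)-l\,[\,g(t)+\sigma(w(t)-w_0)\,].
\end{equation}
Here $l>0$ is the learning rate and $\sigma\ge0$ is the leakage coefficient, as in the $\sigma$-modification of (Ioannou \& Kokotovic, 1984). The reference weights $w_0$ are fixed and need not equal $w(0)$. In the classical design $w_0=0$.

\subsection{Adaptation of the critic}

The classical design differentiates $\frac12e_c^2(t)$ through $\hat J(t)$ only:
\begin{equation}\label{gc}
g_c(t)=\alpha e_c(t)\nabla_wF_c(y(t);w_c(t)).
\end{equation}

In the quantile design, $g_c(t)$ is the gradient at $w=w_c(t)$ of
\begin{equation}\label{Ec}
E_c(t;w)=\rho\big(\alpha F_c(y(t);w)+r(t)-F_c(y(t-1);w)\big),\qquad \rho(e)=\tau e+e^-,
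\end{equation}
where $0<\tau<1$. At a corner of a loss function, a fixed choice of subgradient is used in the chain rule.

The reason for (\ref{Ec}) is the first identity in (\ref{ident}). The prediction error of $J^*$ is never negative, and it is zero when an optimal control is applied. So a low quantile of the error should be driven to zero. The function $\rho$ comes from (Koenker \& Bassett, 1978), and differentiation through both time instants from (Baird, 1995). Asymmetric losses are used to learn optimal values in (Kostrikov, Nair \& Levine, 2022), and the penalty $e^-$ appears in (Lu et al., 2022).

\subsection{Adaptation of the action network}

The classical design applies $u(t)=S(F_a(x(t);w_a(t)))$, where $S$ is a $C^1$ map with $S(0)=0$ and $\|S'\|\le1$, such as the identity or a saturation. It descends $\frac12\hat J^2(t)$:
\begin{equation}\label{ga}
g_a(t)=\hat J(t)\,\nabla_wF_c\big(x(t),S(F_a(x(t);w));w_c(t)\big)\big|_{w=w_a(t)} .
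\end{equation}
With $d=2$, $S$ the identity and $\sigma_a=\sigma_c=0$, this is the algorithm analyzed in (Sokolov et al., 2015).

The quantile design probes. At each step, with probability $p>0$ and independently of the past, it draws $u(t)$ from a fixed distribution $\nu$ on $U$. We put
\[
q(\theta)=\inf_{x\in X}\nu\{u:A(x,u)\le\theta\}.
\]
Otherwise it uses one of the following two actors. In each case $g_a(t)$ is the gradient of $E_a(t;\cdot)$ at $w_a(t)$, with $u(t)$ and $e_c(t)$ held constant.

The \emph{selecting actor} is for $U=\{u_1,\dots,u_K\}$ with $\nu$ uniform, so that $q(0)\ge1/K$. The network has $K$ outputs, and the control with the smallest output is chosen, ties going to the lowest index. If the applied control is $u(t)=u_{k(t)}$, then
\begin{equation}\label{Esel}
E_a(t;w)=|F_{a,k(t)}(x(t);w)-e_c(t)| .
\end{equation}

The \emph{direct actor} is for convex $U$. The control is $\Pi F_a(x(t);w_a(t))$, where $\Pi$ is the nearest-point map onto $U$. With design constants $\vartheta,\omega>0$,
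\begin{equation}\label{Edir}
E_a(t;w)=\mathbf 1\{e_c(t)\le2\vartheta\}\,\big(\|F_a(x(t);w)-u(t)\|-\omega\big)^+ .
\end{equation}
Training the actor by the prediction error goes back to (Barto, Sutton \& Anderson, 1983). Rule (\ref{Edir}) is a dead-zone variant of a rule of (van Hasselt \& Wiering, 2007).

\section{Lyapunov stability analysis}

\subsection{Basic notions}

The initial data of a run are the weights $w_a(0),w_c(0)$ and the values stored from time $-1$.

\begin{defin}
For a nonnegative signal $z$, we write $z\preceq b$ if there is $\mu\in(0,1)$ with the following property. For each $a>0$ there is $c(a)$ such that $z(t)\le b+c(a)\mu^t$ for all $t\ge0$, on every run whose initial data have norm at most $a$.
\end{defin}

The designs are time invariant. Therefore $\|w\|\preceq b$ implies that, for any fixed optimal weights $w^*$, the error $w-w^*$ is UUB: it enters the ball of any radius larger than $b+\|w^*\|$ within a time that depends only on $a$, and stays there. Relations $\preceq$ may be added, multiplied and delayed by one step. Summing a geometric series shows that, for $0\le\mu<1$ and $z(0)$ bounded in terms of the initial data,
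\begin{equation}\label{geo}
z(t+1)\le\mu z(t)+z'(t)\ \text{ and }\ z'\preceq b\quad\Longrightarrow\quad z\preceq\frac b{1-\mu}.
\end{equation}

Accuracy is measured by the ultimate mean $\av z=\limsup_{T\to\infty}T^{-1}\sum_{t=1}^Tz(t)$, which is subadditive. Let $\mathcal F_t$ be generated by the probing up to time $t$. Then $x(t+1)$ and $w(t+1)$ are $\mathcal F_t$-measurable. Inside $\av\cdot$, a uniformly bounded summand $z(t)$ may be replaced
\begin{enumerate}
\item[(M1)] by $z(t\pm1)$ or by $(1-\alpha)\sum_{j\ge1}\alpha^{j-1}z(t+j)$;
\item[(M2)] almost surely, by $\mathbb E[z(t)\mid\mathcal F_t]$, if $z(t)$ is $\mathcal F_{t+H}$-measurable for a fixed $H$.
\end{enumerate}
Indeed, (M1) changes the partial sums by a bounded amount. Rule (M2) is the strong law for bounded martingale differences, applied in each residue class of $t$ modulo $H$.

\subsection{Preliminaries}

We need five lemmas. The first passes a bound on the training error down through the layers.

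\begin{lemma}\label{L1}
Let Assumption~\ref{A1} hold and $0<l\sigma\le1$. Suppose $g(t)$ is a sum of terms $\nabla_w\,c^TF$, taken at $w(t)$ and at inputs of the run, and that the sum $C(t)$ of the norms $\|c\|$ satisfies $C(t)\preceq C$. Then $\|w^{(k)}-w_0^{(k)}\|\preceq R_k$, where
\begin{equation}\label{Rk}
R_k=\frac{C\,b_{k-1}}{\sigma}\prod_{j>k}\frac{\|w_0^{(j)}\|+R_j}{2},\qquad k=d,d-1,\dots,1 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose the claim holds for all layers $j>k$, which is no condition when $k=d$. Then (\ref{back}) gives $\|g^{(k)}\|\preceq\sigma R_k$. By (\ref{upd}),
\[
\|w^{(k)}(t+1)-w^{(k)}_0\|\le(1-l\sigma)\|w^{(k)}(t)-w^{(k)}_0\|+l\|g^{(k)}(t)\| ,
\]
and (\ref{geo}) gives the claim for layer $k$.
\end{proof}

The next two lemmas concern the classical critic. In them $l=l_c$ and $\sigma=\sigma_c$, and $v(t)$ is the column of output weights. The Lyapunov function includes the stored value $\hat J(t-1)$, with a factor that makes the transition matrix symmetric.

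\begin{lemma}\label{L2}
Let Assumption~\ref{A1} hold, $l(\sigma+N)<1$ and $\sigma>\alpha(1-\alpha)N$. Then $L(t)=\|v(t)\|^2+\alpha l\hat J^2(t-1)$ satisfies
\begin{equation}\label{R}
\sqrt L\preceq R:=\frac{2\alpha\bar r\sqrt N}{\sigma-\alpha(1-\alpha)N}.
\end{equation}
\end{lemma}

\begin{proof}
Let $h$ be the output of the last hidden layer at time $t$, and let $Z(t)=(v(t),\sqrt{\alpha l}\,\hat J(t-1))$, so that $L=\|Z\|^2$. By (\ref{upd}) and (\ref{gc}),
\[
Z(t+1)=MZ(t)-\alpha l\,r(t)\begin{pmatrix}h\\0\end{pmatrix},\qquad
M=\begin{pmatrix}(1-l\sigma)I-\alpha^2l\,hh^T&\sqrt{\alpha l}\,h\\ \sqrt{\alpha l}\,h^T&0\end{pmatrix}.
\]
Put $\gamma=l(\sigma-\alpha(1-\alpha)N)>0$ and $\eta=l\|h\|^2\le lN$. On the vectors $(v,0)$ with $v\perp h$, the symmetric matrix $M$ has the eigenvalue $1-l\sigma\in[0,1-\gamma]$. Its remaining eigenvalues $\mu_-\le\mu_+$ are the roots of
\[
P(z)=z^2-(1-l\sigma-\alpha^2\eta)z-\alpha\eta .
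\]
Their sum is positive and their product is nonpositive, so $-\mu_+\le\mu_-\le0$. Moreover,
\[
(1-\mu_+)(1-\mu_-)=P(1)=l\sigma-\alpha(1-\alpha)\eta\ge\gamma .
\]
Hence $\mu_+<1$, then $1-\mu_-<2$, and finally $\mu_+\le1-\gamma/2$. Thus
\[
\|Z(t+1)\|\le(1-\gamma/2)\|Z(t)\|+\alpha l\bar r\sqrt N ,
\]
however $h$ varies, and (\ref{geo}) applies.
\end{proof}

For the converse we use the linear example of (Sokolov et al., 2015), with the state clipped to $[-1,1]$ and a cost on the state only:
\begin{equation}\label{lin}
x(t+1)=\operatorname{sat}(1.25\,x(t)+u(t)),\qquad r=r_0x^2 .
\end{equation}

\begin{lemma}\label{L3}
Apply the classical design to (\ref{lin}) with a critic of depth $d=2$, where $lN<1$ and $0\le\sigma\le\alpha(1-\alpha)N$. Let $r_0\ge0$ be arbitrary if the last inequality is strict, and sufficiently large otherwise. Then there is a run on which $y(t)=(1,0)$ and $\|v(t)\|\to\infty$. On this run the critic weights attached to $u$ are zero, and $|v_i(t)|\,\phi'\big((w_c^{(1)}(t)y(t))_i\big)\le1$ for all $i$ and $t$.
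\end{lemma}

\begin{proof}
Take $x(0)=1$ and $w_a(0)=0$. The gradient of $F_a$ vanishes at zero weights, so $w_a(t)=0$ and $y(t)=(1,0)$ for all $t$. Give every output weight of the critic the value $-z_0$, and every hidden row the value $(s_0,0)$ with $s_0=\ln(2z_0)$. Let $\hat J(-1)=\hat J(0)$, and accordingly $z_{-1}=z_0$, $s_{-1}=s_0$. By symmetry the weights keep the form $-z_t$ and $(s_t,0)$.

Put $\lambda=l\sigma<1/4$, $\kappa=\alpha lN<1$, $c_0=\alpha lr_0$ and $\phi_t=\phi(s_t)$. The updates are
\begin{gather*}
z_{t+1}=(1-\lambda)z_t+\varepsilon_t\phi_t,\qquad s_{t+1}=(1-\lambda)s_t+\varepsilon_tz_t\phi'(s_t),\\
\varepsilon_t:=\alpha l\,e_c(t)=c_0+\kappa(z_{t-1}\phi_{t-1}-\alpha z_t\phi_t).
\end{gather*}
Let $c_1=\kappa(1-\alpha)-\lambda\in[0,1)$ and $P_t=c_0+c_1z_t$. Choose $z_0\ge c_0$ with $P_0$ large. This is done by increasing $z_0$ if $c_1>0$, and by increasing $r_0$ if $c_1=0$. Then $z_0\ge P_0/2$ is large too. Put $\delta_t=1-\phi_t\le2e^{-s_t}$. We prove by induction that
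\begin{equation}\label{ind}
z_{t-1}\ge z_0,\qquad 0\le z_t-z_{t-1}\le P_t+2,\qquad z_{t-1}\delta_{t-1}\le1,\qquad z_t\delta_t\le1 .
\end{equation}
This holds at $t=0$. Assume it at time $t$, so that in particular $s_{t-1},s_t>0$. The three terms of $\varepsilon_t\phi_t$ differ from $c_0$, $\kappa z_{t-1}$ and $-\alpha\kappa z_t$ by amounts in $[-1,0]$, $[-2,0]$ and $[0,2]$, respectively. Therefore
\[
z_{t+1}-z_t=P_t-\kappa(z_t-z_{t-1})+\xi_t,\qquad -3\le\xi_t\le2 .
\]
If $P_0\ge10/(1-\kappa)$, it follows that
\begin{equation}\label{grow}
\tfrac12(1-\kappa)P_t\le z_{t+1}-z_t\le P_t+2\le P_{t+1}+2 .
\end{equation}
In particular $z_{t+1}\le4z_t$ and $\varepsilon_t\ge\varepsilon_t\phi_t\ge\frac12(1-\kappa)P_0+\lambda z_t$.

It remains to bound $z_{t+1}\delta_{t+1}$. Put $b=\varepsilon_tz_t/2$. We have $\phi'(s)\ge e^{-s}/2$ for $s\ge0$, and $s+be^{-s}\ge\ln b$ for all $s$. Hence $s_{t+1}\ge(1-\lambda)\ln b$ and
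\[
z_{t+1}\delta_{t+1}\le8z_t\,b^{\lambda-1}\le
\begin{cases}32/((1-\kappa)P_0),&\lambda=0,\\ 16/(\lambda\sqrt{z_0}),&0<\lambda<1/4.\end{cases}
\]
In either case this is at most $1$ when $P_0$ is large, which completes the induction. By (\ref{grow}), $z_t\to\infty$. The last assertion follows from $\phi'(s_t)\le\delta_t$.
\end{proof}

We turn to the quantile design, under Assumption~\ref{A2}. Each of the losses (\ref{Ec}), (\ref{Esel}), (\ref{Edir}) has the form $E(t;w)=\psi_t(\Phi_t(w))$ with $\psi_t$ convex and $1$-Lipschitz. Here $\Phi_t$ is either the argument of $\rho$ in (\ref{Ec}) or $F_a(x(t);w)$. Thus Lemma~\ref{L1} applies with $C=2$, and after a finite time the weights stay in the convex set
\[
\mathcal W=\{w:\ \|w^{(k)}-w_0^{(k)}\|\le2R_k\ \text{ for all }k\}.
\]
Let $G$ and $B$ bound the first and second derivatives of $F$ with respect to $w$, for $w\in\mathcal W$ and inputs of norm at most $\bar y$. These constants are known before the run.

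Each network has a target function $F^*$. For the critic it is $J^*$. For the selecting actor it is $(A(\cdot,u_k))_{k\le K}$, and for the direct actor it is a continuous feedback $u^*:X\to U$. We define the \emph{design error}
\begin{equation}\label{zeta}
\zeta=\inf_{w^*\in\mathcal W}\Big\{2\sup\|F(\cdot\,;w^*)-F^*\|+\frac\sigma2\|w^*-w_0\|^2\Big\}+8lG^2 .
\end{equation}
Let $E^*(t)$ be the loss at time $t$ with the network $F(\cdot\,;w)$ replaced by $F^*$. The next proof is the online gradient argument of (Zinkevich, 2003), with the leakage compensating for the curvature of the network.

\begin{lemma}\label{L4}
If $0<l\sigma\le1/2$ and $\sigma\ge2B$, then on every run
\begin{equation}\label{reg}
\av{E(t;w(t))-E^*(t)}\le\zeta-4lG^2 .
\end{equation}
For the critic, moreover, $\av{\rho(e_c)-\tau A}\le\zeta_c$.
\end{lemma}

\begin{proof}
Fix $w^*\in\mathcal W$ and a time at which $w=w(t)\in\mathcal W$, and put $\tilde w=w-w^*$. On $\mathcal W$ the first two derivatives of $\Phi_t$ are bounded by $2G$ and $2B\le\sigma$. So $\|g\|\le2G$, and convexity of $\psi_t$ with Taylor's formula gives
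\[
g^T\tilde w\ge E(t;w)-E(t;w^*)-\frac\sigma2\|\tilde w\|^2 .
\]
We also have
\[
\sigma(w-w_0)^T\tilde w=\frac\sigma2\big(\|\tilde w\|^2+\|w-w_0\|^2-\|w^*-w_0\|^2\big).
\]
By (\ref{upd}), the first difference of $L(t)=\|\tilde w(t)\|^2/(2l)$ therefore satisfies
\begin{align*}
\Delta L(t)&\le-(g+\sigma(w-w_0))^T\tilde w+l\|g\|^2+l\sigma^2\|w-w_0\|^2\\
&\le E(t;w^*)-E(t;w)+\frac\sigma2\|w^*-w_0\|^2+4lG^2 ,
\end{align*}
where $l\sigma\le1/2$ was used. Furthermore, $E(t;w^*)\le E^*(t)+2\sup\|F(\cdot\,;w^*)-F^*\|$. Summing over $t$, using $L\ge0$ and taking the infimum over $w^*$, we obtain (\ref{reg}).

For the critic, (\ref{ident}) gives $E^*(t)=\rho(A(t))=\tau A(t)$. Since eventually $\|g\|\le2G$, rule (\ref{upd}) gives $\limsup\sigma\|w(t)-w_0\|\le2G$, and then $\limsup\|w(t)-w(t-1)\|\le4lG$. Now
\[
e_c(t)-\Phi_t(w(t))=F_c(y(t-1);w(t))-F_c(y(t-1);w(t-1)),
\]
so $\limsup|\rho(e_c(t))-E_c(t;w(t))|\le4lG^2$. The second claim follows.
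\end{proof}

The last lemma shows that the design error can be made small. We use the following \emph{wide architecture}, of any fixed depth. A constant coordinate $1$ is appended to the input. The reference matrices $w_0^{(k)}$, $k\le d-2$, are fixed and injective. The last hidden layer has $N$ nodes, whose reference rows are the first $N$ terms of an independent sequence drawn uniformly from the unit ball. Finally,
\[
w_0^{(d)}=0,\qquad\sigma=N^{3/4},\qquad l=N^{-3/2}.
\]
Approximation by random hidden nodes is classical (Igelnik \& Pao, 1995). We include the short argument in the form needed.

\begin{lemma}\label{L5}
Let $F^*$ be continuous on a compact input set. In the wide architecture, the hypotheses of Lemma~\ref{L4} hold for all large $N$, and $\zeta\to0$ almost surely as $N\to\infty$.
\end{lemma}

\begin{proof}
Since $\|w_0^{(d-1)}\|\le\sqrt N$, formula (\ref{Rk}) gives $R_d=2N^{-1/4}$ and $R_k=O(N^{-1/2})$ for $k<d$. So on $\mathcal W$ the lower matrices and each row of $w^{(d-1)}$ are bounded independently of $N$. The same then holds for the first two derivatives of each node output $h_i^{(d-1)}$. Write $F=\sum_iv_ih_i^{(d-1)}$, where $v_i$ are the columns of $w^{(d)}$. On $\mathcal W$ we have $\sum_i\|v_i\|\le4N^{1/4}$, and the product rule gives $G,B=O(\sqrt N)$. Thus $\sigma\ge2B$ and $l\sigma\le1/2$ for large $N$, and $lG^2\to0$.

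Let $Y$ be the image of the input set under the reference map $h^{(0)}\mapsto h^{(d-2)}$. This map is odd and injective, and every input has a coordinate equal to $1$. So $Y\cap(-Y)=\emptyset$, and $F^*$, viewed as a function on $Y$, extends to an odd continuous function on $Y\cup(-Y)$. By the Weierstrass theorem it is a uniform limit of odd polynomials.

The closed span in $C(Y)$ of the functions $z\mapsto\phi(a^Tz)$, $\|a\|<1$, contains their derivatives in $a$ at $a=0$. No odd-order derivative of $\phi$ vanishes at $0$, so it contains all odd polynomials. Given $\epsilon>0$, there are therefore finitely many vectors $c_j$ and disjoint open balls $O_j$ in the unit ball such that
\[
\sup_{z\in Y}\Big\|\sum_jc_j\phi(a_j^Tz)-F^*(z)\Big\|\le\epsilon\qquad\text{for all choices }a_j\in O_j .
\]
By the strong law, the number $n_j$ of reference rows in $O_j$ grows linearly in $N$. Give each of these nodes the output weight $c_j/n_j$, and leave all other weights at their reference values. By averaging the last inequality, the resulting $w^*$ approximates $F^*$ within $\epsilon$. Also $\|w^*-w_0\|^2=\sum_j\|c_j\|^2/n_j=O(1/N)$. Hence $w^*\in\mathcal W$ for large $N$, and $\limsup\zeta\le2\epsilon$. Let $\epsilon\to0$ along a sequence.
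\end{proof}

\subsection{Stability analysis of the two designs}

\begin{theorem}[Exact threshold for the classical design]\label{T1}
Let Assumption~\ref{A1} hold and $l_c(\sigma_c+N)<1$.
\begin{enumerate}
\item[(a)] Suppose that $0<l_a\sigma_a\le1$ and
\begin{equation}\label{thr}
\sigma_c>\alpha(1-\alpha)N .
\end{equation}
Then the weight errors of both networks are UUB, for every plant and all depths and widths. The ultimate bound is explicit and is approached exponentially fast.
\item[(b)] If (\ref{thr}) fails, then for any $l_a$ and $\sigma_a$ there is a run, satisfying Assumption~\ref{A1}, on which the weights of a critic with one hidden layer tend to infinity. For $\sigma_a=\sigma_c=0$ and $\alpha<1$, this run satisfies all hypotheses of the main theorem of (Sokolov et al., 2015).
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemma~\ref{L2} gives $|\hat J|\preceq R\sqrt N$, and hence $|e_c|\preceq\bar r+2R\sqrt N$. Lemma~\ref{L1}, with this value of $C$, bounds the layers of the critic by constants $R_{c,k}$. The gradient (\ref{ga}) equals $\nabla_w\,c^TF_a$ with $c=\hat J\,(S')^T\nabla_uF_c$. By (\ref{back}), $\|c\|\preceq R\sqrt N\prod_kR_{c,k}$. A second use of Lemma~\ref{L1} bounds the action network.

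(b) The first claim is Lemma~\ref{L3}. The hypotheses in (Sokolov et al., 2015) are a bounded semidefinite cost, bounded optimal weights, and two inequalities required uniformly in $t$:
\[
\alpha^2l_c\big(\gamma_2\|h^{(1)}(t)\|^2+\|a(t)\|^2\|y(t)\|^2\big)<\gamma_2-\alpha,\qquad l_a\,\Xi(t)<\gamma_3-\gamma_1 .
\]
Here $\gamma_2>\alpha$ and $\gamma_3>\gamma_1>4/\alpha^2$ are free factors, $h^{(1)}$ is the hidden output of the critic, and $a_i=v_i\phi'((w_c^{(1)}y)_i)$. The quantity $\Xi(t)$ vanishes when the critic weights attached to $u$ are zero.

On the run of Lemma~\ref{L3} we have $\Xi(t)=0$. The left side of the first inequality is at most $\alpha^2l_cN(\gamma_2+1)$, so that inequality holds for large $\gamma_2$. The cost in (\ref{lin}) is bounded and semidefinite. If $r_0=0$, zero weights are exactly optimal for both networks. If $r_0>0$, a critic that ignores $u$ and equals $r_0/(1-\alpha)$ at $x=1$ has zero prediction error along the run, and any action weights minimize its output.
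\end{proof}

\begin{remark}\label{sign}
Boundedness does not make the classical critic accurate. Let $\alpha<1$, and consider an equilibrium with constant $y$ and $r>0$. Then $\sigma_cv=-\alpha e_ch$ and $e_c=r-(1-\alpha)\hat J$, so
\[
\big(\sigma_c-\alpha(1-\alpha)\|h\|^2\big)\hat J=-\alpha\|h\|^2r .
\]
Under (\ref{thr}) this forces $\hat J\le0$, whereas the true cost is $r/(1-\alpha)>0$. This is why we change the loss.
\end{remark}

\begin{theorem}[Main Theorem]\label{T2}
Consider the quantile design under Assumption~\ref{A2}, with networks of any depth, arbitrary initial state and weights, and $0<l\sigma\le1/2$ for both networks.
\begin{enumerate}
\item[(a)] On every run, $\|w^{(k)}-w_0^{(k)}\|\preceq R_k$ in each layer of each network, with $R_k$ given by (\ref{Rk}) for $C=2$. In particular, the weight errors are UUB.
\end{enumerate}
Suppose further that $\sigma\ge2B$ for both networks, and that $2\tau\le(p\,q(\theta))^H$ for some $\theta\ge0$ and integer $H\ge1$. Then the following hold almost surely.
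\begin{enumerate}
\item[(b)] The critic satisfies
\[
\av{|\hat J-J^*|}\le\epsilon_c:=\frac{2\theta+2\alpha^H\bar r+\zeta_c/\tau}{1-\alpha}.
\]
\item[(c)] With the selecting actor,
\[
(1-\alpha)\av{J-J^*}=\av A\le p\bar J+\frac Kp\,(\zeta_a+4\epsilon_c).
\]
\item[(d)] With the direct actor, suppose that $q(\vartheta)>0$ and that $A(x,u)\le3\vartheta$ implies $\|u-u^*(x)\|\le\omega$. Then, with $d_U=\operatorname{diam}U$,
\[
\av{\|u-u^*(x)\|}\le p\,d_U+2\omega+\frac{\zeta_a+4d_U\epsilon_c/\vartheta}{p\,q(\vartheta)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{L1}. It shows that all signals below are bounded by constants depending only on the initial data, so (M1) and (M2) apply.

(b) Put $D(t)=\hat J(t)-J^*(t)$. By (\ref{ident}) and (\ref{ec}),
\begin{equation}\label{eA}
e_c(t)-A(t)=\alpha D(t)-D(t-1).
\end{equation}
Since $\rho(e_c)-\tau A=e_c^-+\tau(e_c-A)$, Lemma~\ref{L4} and (M1) give
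\begin{equation}\label{one}
\av{e_c^--\tau(1-\alpha)D}\le\zeta_c .
\end{equation}
This limits underestimation of $J^*$. We now show that overestimation is exposed by probing.

Iterating (\ref{ec}) forward in time, we find
\[
\hat J(t)=J(t)-\sum_{j\ge1}\alpha^{j-1}e_c(t+j)\le J(t)+\Sigma(t),\qquad\Sigma(t):=\sum_{j\ge1}\alpha^{j-1}e_c^-(t+j).
\]
Let $\Gamma_t$ be the event that $A(t+j)\le\theta$ for $j=1,\dots,H$. Each of these inequalities has probability at least $p\,q(\theta)$ given the preceding history. Hence $\mathbb P(\Gamma_t\mid\mathcal F_t)\ge2\tau$. On $\Gamma_t$, (\ref{ident}) yields
\begin{align*}
J(t)-J^*(t)&=\sum_{j=1}^H\alpha^{j-1}A(t+j)+\alpha^H\big(J(t+H)-J^*(t+H)\big)\\
&\le\delta:=\frac{\theta+\alpha^H\bar r}{1-\alpha}.
\end{align*}
Therefore $\mathbf 1_{\Gamma_t}(D(t)-\delta)^+\le\Sigma(t)$. As $D(t)$ is $\mathcal F_t$-measurable, we may apply (M2) to the left side and (M1) to the right side. This gives
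\begin{equation}\label{two}
\av{2\tau(1-\alpha)(D-\delta)^+-e_c^-}\le0 .
\end{equation}
Adding (\ref{one}) and (\ref{two}), we obtain $\tau(1-\alpha)\av{2(D-\delta)^+-D}\le\zeta_c$. Finally,
\[
2(D-\delta)^+-D=|D-\delta|-\delta\ge|D|-2\delta ,
\]
which proves (b). By (\ref{eA}) we also have
\begin{equation}\label{three}
\av{|e_c-A|}\le2\epsilon_c .
\end{equation}

(c) The equality follows from (\ref{ident}) and (M1). Put
\[
\Lambda_k(t)=|F_{a,k}(x(t);w_a(t))-A(x(t),u_k)|,\qquad\Lambda(t)=\sum_k\Lambda_k(t).
\]
These variables are $\mathcal F_{t-1}$-measurable. Here $E_a^*=|A-e_c|$, and $\Lambda_{k(t)}(t)\le E_a(t;w_a(t))+E^*_a(t)$. By (\ref{reg}) and (\ref{three}), $\av{\Lambda_{k(t)}(t)}\le\zeta_a+4\epsilon_c$. Every control has conditional probability at least $p/K$, so (M2) gives
\[
\av\Lambda\le\frac Kp(\zeta_a+4\epsilon_c).
\]
Let $k$ be the index of the smallest network output, and let $u_{k^*}$ be optimal at $x(t)$. If $k\ne k^*$, then $A(x(t),u_k)\le\Lambda_k(t)+\Lambda_{k^*}(t)$. Thus $A(t)\le\Lambda(t)$ at every step without probing. Probing steps have frequency $p$ and satisfy $A(t)\le\bar J$. This proves (c).

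(d) Put $\beta(t)=\mathbf 1\{|e_c(t)-A(t)|>\vartheta\}$. By (\ref{three}), $\av\beta\le2\epsilon_c/\vartheta$. If $\beta(t)=0$ and $e_c(t)\le2\vartheta$, then $A(t)\le3\vartheta$, so $\|u(t)-u^*(x(t))\|\le\omega$. Hence $E_a^*\le d_U\beta$, and (\ref{reg}) gives $\av{E_a(t;w_a(t))}\le\zeta_a+d_U\av\beta$.

Consider the $\mathcal F_{t-1}$-measurable variable
\[
\xi(t)=\big(\|\Pi F_a(x(t);w_a(t))-u^*(x(t))\|-2\omega\big)^+\le d_U .
\]
If $A(t)\le\vartheta$ and $\beta(t)=0$, then the indicator in (\ref{Edir}) equals $1$ and $u(t)$ is within $\omega$ of $u^*(x(t))$. Since $\Pi$ is nonexpansive, $E_a(t;w_a(t))\ge\xi(t)$ in this case. So at every step
\[
\mathbf 1\{A(t)\le\vartheta\}\,\xi(t)\le E_a(t;w_a(t))+d_U\beta(t).
\]
By (M2), $p\,q(\vartheta)\av\xi\le\zeta_a+4d_U\epsilon_c/\vartheta$. The distance $\|u(t)-u^*(x(t))\|$ is at most $2\omega+\xi(t)$ without probing, and at most $d_U$ with probing. This proves (d).
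\end{proof}

\begin{corollary}\label{C1}
Let Assumption~\ref{A2} hold and $\epsilon>0$. There are a finite set of controls and constants $p,\tau$ with the following property. Use the quantile design with the selecting actor, and the wide architecture for both networks. Then, for almost every draw of the reference weights and all large $N$, the weight errors are UUB, and from every initial condition, almost surely,
\[
\av{|\hat J-J^*|}\le\epsilon,\qquad\av{J-J^*}\le\epsilon .
\]
If $U$ is convex and the optimal control is unique at each state, the same holds with the direct actor, for suitable $\nu,p,\tau,\vartheta,\omega$.

Suppose in addition that a function $\varrho\ge0$ on $X$ satisfies $r(x,u)\ge\varrho(x)$ and $V^*(x)\le c\,\varrho(x)$, where $c(1-\alpha)<1$. Then in both cases the state satisfies
\begin{equation}\label{state}
\av{\varrho(x)}\le\frac{(1-\alpha)\,\epsilon}{1-c(1-\alpha)} .
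\end{equation}
\end{corollary}

\begin{proof}
By uniform continuity there is a finite set $U_0\subset U$ with $\min_{u\in U_0}A(x,u)\le(1-\alpha)\epsilon/2$ for all $x$. Let $J_0^*$ be the optimal critic when the controls are restricted to $U_0$. Using such a minimizer at every step in (\ref{ident}) shows that $0\le J_0^*-J^*\le\epsilon/2$. Apply parts (b) and (c) of Theorem~\ref{T2} to the restricted problem, with $\theta=0$. Choose $p$ small, then $H$ large, and put $\tau=\frac12(p/K)^H$. By Lemma~\ref{L5}, the remaining terms tend to zero as $N\to\infty$.

For the direct actor, take $\nu$ with full support. By compactness and uniform continuity, $q(\theta)>0$ for all $\theta>0$. Compactness also shows that the unique optimal feedback $u^*$ is continuous, and that each $\omega>0$ admits a $\vartheta>0$ as required in (d). Choose in turn $\omega$ and $p$, then $\vartheta$, then $\theta>0$ and $H$, then $\tau$, and finally $N$. This makes the bounds in (b) and (d) as small as desired. For every $\epsilon'>0$ there is $C'$ with $A(x,u)\le\epsilon'+C'\|u-u^*(x)\|$. So $\av A=(1-\alpha)\av{J-J^*}$ is as small as desired too.

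Finally, $r(t)=A(t)+V^*(x(t))-\alpha V^*(x(t+1))$. By (M1),
\[
(1-c(1-\alpha))\av{\varrho(x)}\le\av{r-(1-\alpha)V^*(x)}=\av A\le(1-\alpha)\epsilon .\qedhere
\]
\end{proof}

\subsection{Interpretation}

The classical critic moves $\hat J(t)$ toward $(\hat J(t-1)-r(t))/\alpha$, and this map is expanding. A smaller learning rate only slows the divergence, which is why the threshold (\ref{thr}) does not involve $l_c$. Weak leakage does not stop it either.

The quantile design needs no assumption on which states are visited. Its errors are measured along the actual trajectory, and from any point of that trajectory probing has a fixed chance of producing $H$ nearly optimal controls. Part (b) uses nothing about the action network, so it holds for any causal controller with probing. The critic has to approximate only the single function $J^*$.

In (\ref{state}) one may take for $\varrho$ a multiple of the squared distance to a target set. The state then spends all but an arbitrarily small fraction of the time in any given neighborhood of the target. The condition $c(1-\alpha)<1$ is of the kind used for exactly optimal discounted control in (Postoyan, Bu\c{s}oniu, Ne\v{s}i\'c \& Daafouz, 2017).

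\section{Examples}

\subsection{The clipped linear plant}

Consider (\ref{lin}) with $r_0=0.04$ and $U=[-1.25,1.25]$. Take $\alpha=0.9$, $N=6$ and $l_c=0.1$, the values used in (Sokolov et al., 2015). By Lemma~\ref{L3}, the classical critic has a diverging run for every $\sigma_c<0.54$, and by (\ref{grow}) the growth is exponential. By Theorem~\ref{T1}, all weights are UUB for $0.54<\sigma_c<4$ and $0<l_a\sigma_a\le1$. The simulations in that paper use several internal iterations per step, which neither its theorem nor ours covers.

For this plant $V^*(x)=r_0x^2$, and the unique optimal feedback is $u^*(x)=-1.25x$. Corollary~\ref{C1} applies with the direct actor, $\varrho=V^*$ and $c=1$. So the quantile design makes $\av{x^2}$ arbitrarily small, for every $\alpha<1$ and from any initial weights.

\subsection{The cart-pole system}

Take a sampled cart-pole model with the state clipped to a box, a force of $\pm10$ newtons, and any continuous cost $r\ge0$. Assumption~\ref{A2} holds for $\alpha<1$, with $K=2$. Theorem~\ref{T2} applies to the selecting actor with $\theta=0$ and $\tau=\frac12(p/2)^H$. The optimal feedback may be discontinuous, but the targets $J^*$ and $A$ are continuous. Corollary~\ref{C1} therefore gives near-optimal control.

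\section{Discussion and conclusions}

The UUB theorem for fully adapted ADHDP is false as stated, so some change of the algorithm or of the hypotheses is unavoidable. We have shown what two changes of the algorithm achieve.
\begin{itemize}
\item With the classical updates, leakage gives the UUB property for all plants and depths exactly when $\sigma_c>\alpha(1-\alpha)N$, in the stated range of learning rates.
\item With the quantile loss, any positive leakage gives the UUB property. Probing then yields explicit bounds on the errors of the critic and of the control, and wide networks make them arbitrarily small.
\end{itemize}

The accuracy results have limits. They are time averages, and they assume a deterministic plant on a compact invariant set. The admissible $\tau$ is exponentially small in $H$, so the required networks can be very large. In the wide architecture the hidden weights end up near their reference values, as in lazy training (Chizat, Oyallon \& Bach, 2019). A global accuracy guarantee for small networks with strongly adapted hidden layers remains open.

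\end{document}
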